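# The Minimax Rate of Estimating Any Stein Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Stein discrepancies can be estimated at the rate $n^{-1/2}$, and plugging in the empirical measure is known to be rate-optimal for them. We show that, up to logarithms, the optimality of the plug-in estimator does not depend on kernels. For every Stein discrepancy, on any domain and under a moment constraint on the sampling distribution, the plug-in estimator attains every rate $n^{-\alpha}$, $\alpha\le 1/2$, that any estimator attains, up to a logarithmic factor. At the parametric rate this factor is $\log^2 n$. For every bounded integral probability metric with a worst-case target, the plug-in and minimax risks are within a factor of order $\log^{3/2}n$ at each sample size. We prove that both exponents, $2$ and $3/2$, are optimal. As an application, the minimax risk for the classical Stein discrepancy on $\mathbb R^d$, $d\ge3$, lies between $(n\log n)^{-1/d}$ and $n^{-1/d}$.

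## 1 INTRODUCTION

Measuring how far a sampling distribution $P$ lies from a known target $P_0$ is a basic task in model criticism and in the assessment of Monte Carlo output. A Stein discrepancy does this by maximizing $\mathbb E_Pf$ over a class of functions that have mean zero under $P_0$. Different classes give the classical Stein discrepancy (Gorham and Mackey, 2015), the kernel Stein discrepancy (KSD; Chwialkowski et al., 2016; Liu et al., 2016), and sliced and neural variants (Gong et al., 2021; Grathwohl et al., 2020). All are integral probability metrics (IPMs), and all can be estimated by replacing $P$ with the empirical measure.

For KSD, this plug-in estimator is the V-statistic. Cribeiro-Ramallo et al. (2025) asked whether its rate $n^{-1/2}$ can be improved, and showed by Le Cam's two-point method that it cannot. The same lower bound holds for other kernel discrepancies (Tolstikhin et al., 2016; Cribeiro-Ramallo et al., 2026). On a class defined by an off-diagonal moment of the Stein kernel, Gogolashvili (2026) showed that debiasing improves the constant.

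For other function classes the plug-in estimator is often much slower than $n^{-1/2}$, and the two-point bound no longer matches it. Nearly matching bounds have been obtained one distance at a time: for total variation (Valiant and Valiant, 2011; Jiao et al., 2018), Besov IPMs (Liang, 2019), and Wasserstein distances (Niles-Weed and Rigollet, 2022). Each proof uses the geometry of the distance at hand. Aiyer et al. (2026) study when a general IPM can be evaluated from finitely many samples. To our knowledge, it has remained open whether some discrepancy admits a polynomially faster rate than the plug-in rate. We settle this question with the following **contributions**.

(i) For every Stein discrepancy with a fixed target, and indeed every supremum of expectations, we bound the plug-in risk in terms of minimax risks. The two have the same polynomial rate.

(ii) For every bounded IPM with a worst-case target, we determine the minimax risk at every sample size, up to a factor of order $\log^{3/2}n$.

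(iii) We construct discrepancies and estimators that attain our factors $\log^2n$ and $\log^{3/2}n$. These gains exceed what is obtained by replacing $n$ with $n\log n$, the improvement known for additive functionals (Jiao et al., 2015; Hao and Orlitsky, 2020).

Our lower bounds build on moment matching (Lepski et al., 1999; Cai and Low, 2011; Valiant and Valiant, 2011; Wu and Yang, 2019). For a general function class, one cannot tell which pair of matched priors separates the discrepancy. We therefore chain many pairs across scales, in the spirit of Bernstein's inverse theorem of approximation (DeVore and Lorentz, 1993, Chapter 7). Our estimators use trigonometric approximation, an idea that goes back to Lepski et al. (1999).

Section 2 fixes notations. Sections 3–5 recall Stein discrepancies, the plug-in estimator and the minimax framework. Section 6 states the results and Section 7 sketches the proofs, which are given in full in the appendices.

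## 2 NOTATIONS

Let $[n]=\{1,\dots,n\}$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. Logarithms are natural. For a finite signed measure $Q$ on a measurable space $\mathcal X$, we write $Qf=\int f\,dQ$. Its positive and negative parts are $Q^\pm$, and $|Q|=Q^++Q^-$. The empirical measure of $X_1,\dots,X_n$ is $\hat P_n$, and TV denotes total variation distance. The $\varepsilon_i$ are independent uniform signs. A Poisson process consists of a Poisson number of i.i.d. points and is identified with its counting measure. The letters $c,C$ denote positive constants that may change between occurrences. They are universal unless stated otherwise.

## 3 STEIN DISCREPANCIES

### 3.1 Langevin-Stein Discrepancies on $\mathbb R^d$

Let $P_0$ have a positive, continuously differentiable density $p_0$. The Langevin-Stein operator maps a vector field $g$ to
$$\mathcal A_{p_0}g=\langle\nabla\log p_0,g\rangle+\operatorname{div}g ,$$
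which has mean zero under $P_0$ under standard conditions. A symmetric set $\mathcal G$ of vector fields defines the discrepancy $\sup_{g\in\mathcal G}P\mathcal A_{p_0}g$. The unit ball of a vector-valued reproducing kernel Hilbert space gives KSD. The *classical Stein discrepancy* uses all $g$ such that $\|g\|_2\le1$ and $\|\nabla g\|_{\rm op}\le1$ everywhere and $\nabla g$ is 1-Lipschitz.

### 3.2 General Discrepancies

For a nonempty class $\mathcal F$ of measurable real functions on $\mathcal X$, put
$$T(Q)=\sup_{f\in\mathcal F}Qf,\qquad \|Q\|_{\mathcal F}=\sup_{f\in\mathcal F}|Qf| .$$
The functional $T$ is convex and positively homogeneous. We call $\mathcal F$ a *Stein class* for $P_0$ if $\mathcal F=-\mathcal F$ and $P_0f=0$ for all $f\in\mathcal F$. In that case $T(P)$ is the Stein discrepancy of $P$. For fixed $P_0$, the IPM $\|P-P_0\|_{\mathcal F}$ is the discrepancy of the Stein class $\{\pm(f-P_0f):f\in\mathcal F\}$.

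**Assumption 1.** There is a measurable $V:\mathcal X\to[0,\infty)$ with $f^2\le V$ for all $f\in\mathcal F$. The suprema over $\mathcal F$ appearing below are measurable functions of the sample points, as is the case for countable $\mathcal F$.

Unbounded classes are allowed. For KSD with Stein kernel $K_0$, one may take $V(x)=K_0(x,x)$.

## 4 THE PLUG-IN ESTIMATOR

For $b>0$, let $\mathcal S_b$ be the set of probability measures with $PV\le b^2$, which we assume to be nonempty. The worst-case risk of the plug-in estimator is
$$R_n^{\rm pl}(b)=\sup_{P\in\mathcal S_b}\mathbb E_{P^n}\big|T(\hat P_n)-T(P)\big| .$$
If $\mathcal F$ is uniformly bounded by $b$, we may take $V\equiv b^2$, and then $\mathcal S_b$ contains all probability measures.

For an unbounded Stein class, some constraint on $P$ is necessary. With $n$ observations one cannot reliably distinguish $P_0$ from $(1-\frac1{2n})P_0+\frac1{2n}\delta_x$, and the discrepancy of the latter is unbounded in $x$.

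## 5 MINIMAX ESTIMATION

The minimax risk for a fixed class, and hence for a fixed target, is
$$R_n^*(b)=\inf_{\hat T}\sup_{P\in\mathcal S_b}\mathbb E_{P^n}\big|\hat T(X_1,\dots,X_n)-T(P)\big| .$$
It is nonincreasing in $n$, and $R_n^*(b)\le R_n^{\rm pl}(b)$.

For an IPM with a uniformly bounded class, we also consider the worst-case target:
$$\mathfrak R_n^*=\sup_{P_0}\inf_{\hat T}\sup_P\mathbb E_{P^n}\big|\hat T-\|P-P_0\|_{\mathcal F}\big|,\qquad 
\mathfrak R_n^{\rm pl}=\sup_P\mathbb E_{P^n}\|\hat P_n-P\|_{\mathcal F}.$$
Here $P_0$ and $P$ range over all probability measures, and the estimator knows $P_0$. By the triangle inequality and the choice $P_0=P$, the quantity $\mathfrak R_n^{\rm pl}$ is exactly the worst-case risk of $\|\hat P_n-P_0\|_{\mathcal F}$.

## 6 RESULTS

### 6.1 Fixed Target

Define $\bar R(s)=R^*_{\lfloor s\rfloor}(8b)+b/\sqrt s$ for $s\ge1$, and $\bar R(s)=b$ for $0<s<1$.

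**Theorem 1 (minimax risks control the plug-in risk).** Let Assumption 1 hold and let $c_0=10^{-6}$. For all $m\ge2$ and $\eta\in(0,1]$,
$$R_m^{\rm pl}(b)\le130\sum_{j\ge0}2^{-j}\,\bar R\!\left(\frac{c_0\,\eta\, m}{(4+4\eta)^j\log m}\right).$$

**Corollary 1 (equality of rates).** In the setting of Theorem 1, suppose that $R_n^*(8b)\le An^{-\alpha}$ for all $n\ge1$, where $A\ge b$. Then, for all $m\ge2$,
$$R_m^{\rm pl}(b)\le\begin{cases}C_\alpha A\,(\log m/m)^{\alpha},&0<\alpha<1/2,\\[2pt] CA\,m^{-1/2}\log^2m,&\alpha=1/2.\end{cases}$$

**Remark 1.**

(i) For uniformly bounded classes, $\mathcal S_b=\mathcal S_{8b}$. Up to logarithms, a discrepancy can then be estimated at the rate $n^{-\alpha}$ if and only if the plug-in estimator attains this rate.

(ii) Theorem 1 does not require a Stein class. If $\mathcal F$ consists of negative losses, it shows that the minimal empirical risk is a nearly rate-optimal estimator of the minimal population risk.

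(iii) The logarithm in the sample size cannot be removed. For $1<q<3/2$, the convex functional $\sum_xP(\{x\})^q$ has minimax rate $(n\log n)^{1-q}$ and plug-in rate $n^{1-q}$ (Jiao et al., 2015).

(iv) The proof uses distributions with many small atoms. It does not cover classes defined by smoothness or likelihood-ratio bounds, or the off-diagonal moment class of Gogolashvili (2026).

The discrepancy of an exact sample from the target already gives a minimax lower bound.

**Corollary 2 (lower bound from exact samples).** Let $\mathcal F$ be a Stein class for $P_0\in\mathcal S_b$ that satisfies Assumption 1. If $\mathbb E_{P_0^m}T(\hat P_m)=\Theta(m^{-\alpha})$ for some $0<\alpha<1/2$, then $R_n^*(8b)=\Omega\big((n\log n)^{-\alpha}\big)$.

For Lipschitz functions on $[0,1]^d$, $d\ge3$, this recovers the $W_1$ lower bound of Niles-Weed and Rigollet (2022). It also shows that the parametric rate of KSD is lost for the classical Stein discrepancy, whichever estimator is used.

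**Corollary 3 (classical Stein discrepancy).** Let $d\ge3$, and let $P_0$ have a Lipschitz score $\nabla\log p_0$ and a finite fourth moment. Let $V$ be a sufficiently large multiple of $1+\|x\|_2^4$, and let $b^2\ge P_0V$. For the classical Stein discrepancy, $R_n^*(8b)$ is $\Omega\big((n\log n)^{-1/d}\big)$ and $O(n^{-1/d})$.

The factor $\log^2m$ in Corollary 1 is optimal among general Stein classes.

**Theorem 2 (sharpness for a fixed target).** There is a uniformly bounded Stein class for the uniform distribution $P_0$ on $[0,1]$ such that, for all $n\ge2$,
$$\inf_{\hat T}\sup_P\mathbb E_{P^n}|\hat T-T(P)|\le\frac C{\sqrt n},\qquad \mathbb E_{P_0^n}\big|T(\hat P_n)-T(P_0)\big|\ge\frac{c\log^2n}{\sqrt n}.$$
The supremum is over all probability measures.

### 6.2 Worst-Case Target

Theorem 1 involves the minimax risks at all smaller sample sizes. With a worst-case target, the two risks can be compared at a single sample size.

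**Theorem 3 (minimax risk of every IPM).** For every uniformly bounded $\mathcal F$ satisfying Assumption 1 and every $n\ge2$,
$$\frac{c\,\mathfrak R_n^{\rm pl}}{\log^{3/2}n}\le\mathfrak R_n^*\le\mathfrak R_n^{\rm pl}.$$

**Theorem 4 (sharpness for a worst-case target).** For every $n\ge2$, there is a bounded class $\mathcal F$ on a finite set with
$$\mathfrak R_n^*\le Cn^{-1/2}\qquad\text{and}\qquad\mathfrak R_n^{\rm pl}\ge c\,n^{-1/2}\log^{3/2}n .$$

**Remark 2.**

(i) The constant in Theorem 3 does not depend on $\mathcal X$ or $\mathcal F$. The minimax risk therefore inherits the dependence of $\mathfrak R_n^{\rm pl}$ on the dimension, on a family of kernels, or on a network architecture.

(ii) If $P_0$ is also known only through $n$ observations, the minimax risk lies between $\mathfrak R_n^*$ and $2\mathfrak R_n^{\rm pl}$. Theorem 3 thus covers two-sample estimation as well.

## 7 PROOF SKETCHES

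### 7.1 Proof Sketch for Theorem 1

We view $\hat P_m$ as a random measure with mean $P$ and variance parameter $v=1/m$. Let $B(v)$ be the largest bias of $T$ over a family of such random measures. We modify a given measure in three steps.

**Enlarging the atoms.** We move a little mass into heavier atoms. By Jensen's inequality the bias does not decrease, and $v$ grows by a factor of at most $1+\eta$.

**Matching moments.** We replace the result by a random measure in which half of the mass is exactly $P$. About $\eta/(v\log m)$ observations cannot detect this change, so the bias changes by at most a multiple of the minimax risk, plus a parametric term.

**Removing the exact half.** By convexity, the bias is at most half that of the remaining part, whose variance parameter is four times larger.

Together, these steps give $B(v)\le\frac12B\big((4+4\eta)v\big)+C\bar R$, which we iterate. At the parametric rate there are $\log m$ scales, which forces $\eta\asymp1/\log m$. Each scale then contributes $m^{-1/2}\log m$.

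### 7.2 Proof Sketch for Theorem 3

When the target may be chosen, its mass can hide changes to atoms of any size, so moments can be matched at all scales at once. We add a small reserve of atoms at every scale. With it, we convert the light atoms into a few heavy ones in $O(\log n)$ rounds. The reserve is restored after each round, so no small parameter $\eta$ is needed. Each round costs $\sqrt{\log n}\,\mathfrak R_n^*$.

## A PROOFS

### A.1 Proof of Theorem 1

Fix $P\in\mathcal S_b$, $m\ge2$ and $\eta\in(0,1]$.

**Random measures.** A *weight* is a nonnegative random variable $W$ with finitely many values. For independent Poisson processes $\Pi_w$ with intensities $w^{-1}\Pr(W=w)P$, let
$$\Lambda_W=\Pr(W=0)\,P+\sum_{w>0}w\,\Pi_w,\qquad \phi(W)=\mathbb ET(\Lambda_W)-T(P),$$
and let $B(v)=\sup\{\phi(W):\mathbb EW\le v\}$.

Since $\mathbb E\Lambda_W=P$, Jensen's inequality and $P\sqrt V\le b$ give $0\le\phi\le2b$. Adding an atom $w\delta_x$ changes $T$ by at most $w\sqrt{V(x)}$. A direct computation and Theorem C.1 therefore give
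$$\operatorname{Var}\Lambda_W(\mathcal X)=\mathbb EW,\qquad \operatorname{Var}T(\Lambda_W)\le b^2\,\mathbb EW. \tag{A.1}$$

For $W\equiv1/m$ we have $\Lambda_W=m^{-1}\sum_{i\le N}\delta_{X_i}$, with $N$ Poisson of mean $m$. Hence
$$|\mathbb ET(\Lambda_W)-\mathbb ET(\hat P_m)|\le b\,\mathbb E|N-m|/m\le b/\sqrt m .$$
Also, $\mathbb ET(\hat P_m)\ge T(P)$. Theorem C.2, applied by deleting one atom, gives $\operatorname{Var}T(\hat P_m)\le b^2/m$. Thus
$$\mathbb E|T(\hat P_m)-T(P)|\le B(1/m)+2b/\sqrt m. \tag{A.2}$$

**Two consequences of convexity.**

(P1) *If $W\le W'$, and $W'=0$ whenever $W=0$, then $\phi(W)\le\phi(W')$.*

Split $\Pi_w$ into independent processes with intensities $w^{-1}\Pr(W=w,W'=w')P$. Keep each point with probability $w/w'$ and give it the weight $w'$. The result has the law of $\Lambda_{W'}$ and has conditional mean $\Lambda_W$, so Jensen's inequality applies.

(P2) *If $\Pr(W=0)\ge1/2$, then $\phi(W)\le\frac12B(4\,\mathbb EW)$.*

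Write the law of $W$ as $\frac12\delta_0+\frac12\operatorname{law}(W''/2)$. Then $\mathbb EW''=4\,\mathbb EW$, and $\Lambda_W$ has the law of $\frac12P+\frac12\Lambda_{W''}$. The convexity of $T$ gives the claim.

**The recursion.** Let $v\ge1/m$ and $s=c_0\eta/(v\log m)$. We prove that
$$B(v)\le\tfrac12B\big((4+4\eta)v\big)+128\,\bar R(s). \tag{A.3}$$
If $s<1$, this follows from $0\le B\le2b$. So assume $s\ge1$, and put
$$n=\lfloor s\rfloor\le m,\qquad t=16n,\qquad L=\lceil\log(32m)\rceil\le8\log m .$$
Note that $v\le1/(200s)$.

**The adversarial pair.** Let $\mathbb EW\le v$, and take $U,U'$ from Lemma B.2, independent of $W$. Set
$$(W_1,W_2)=\begin{cases}(WU,WU'),&W\le3v,\\(W,W),&W>3v.\end{cases}$$
Then $\mathbb EW_1=\mathbb EW_2\le(1+\eta)v$. By Markov's inequality, $\Pr(W_2=0)\ge\frac23\cdot\frac34=\frac12$. Properties (P1) and (P2) give
$$\phi(W)\le\phi(W_1),\qquad \phi(W_2)\le\tfrac12B\big((4+4\eta)v\big). \tag{A.4}$$

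**Controlling the total variation.** Given $\Lambda_{W_i}$, observe a Poisson process with intensity $t\Lambda_{W_i}$. An atom of weight $w$ is observed a Poisson$(tw)$ number of times. By the marking theorem, the observation has the law of $\sum_{k\ge1}k\,\Xi_k$, where the $\Xi_k$ are independent Poisson processes with intensities $a_{i,k}P$ and
$$a_{i,k}=\frac tk\,\mathbb E\!\left[e^{-tW_i}\frac{(tW_i)^{k-1}}{(k-1)!}\right].$$
The event $W_i=0$ contributes to $k=1$ only.

The signed measure $\sigma=\operatorname{law}(tW_1)-\operatorname{law}(tW_2)$ annihilates polynomials of degree at most $L$. It is supported in $[0,z]$ with $z=336\,tvL^2/\eta$, and the value of $c_0$ ensures $2z\le L/e^2$. Expanding $e^{-tW_i}$ in a power series gives
$$\sum_k|a_{1,k}-a_{2,k}|\le t\sum_{l>L}\frac{2^l}{l!}\left|\int w^l\,d\sigma\right|\le t\sum_{l>L}\frac{(2z)^l}{l!}\le te^{-L}\le\frac12 .$$
Coupling the processes $\Xi_k$ shows that the two laws of the observation are within TV distance $1/2$.

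**Controlling the distance.** Let $\hat T$ be an estimator based on $n$ observations with risk less than $R$ on $\mathcal S_{8b}$. Order the observed points at random and apply $\hat T$ to the first $n$. If there are fewer than $n$ points, output $0$.

Write $\Lambda=\Lambda_{W_i}$ and $\bar\Lambda=\Lambda/\Lambda(\mathcal X)$, and consider the following events:

- (a) $|\Lambda(\mathcal X)-1|\le5\sqrt{2v}$, where $5\sqrt{2v}\le1/2$;
- (b) $\Lambda V\le25b^2$;
- (c) $|T(\Lambda)-\mathbb ET(\Lambda)|\le5b\sqrt{2v}$;
- (d) at least $n$ points are observed;
- (e) $|\hat T-T(\bar\Lambda)|\le25R$.

Each of (a)–(c) fails with probability at most $1/25$, by (A.1) and the inequalities of Chebyshev and Markov. Given $\Lambda$ satisfying (a), the number of points is Poisson with mean at least $8n$. Hence (d) fails with conditional probability at most $e^{n-8n(1-1/e)}<1/25$. Given $\Lambda$ satisfying (a) and (b), and given (d), the selected points are i.i.d. from $\bar\Lambda\in\mathcal S_{8b}$. Hence (e) fails with conditional probability at most $1/25$.

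On (a) and (b),
$$|T(\bar\Lambda)-T(\Lambda)|=|T(\bar\Lambda)|\,|1-\Lambda(\mathcal X)|\le40b\sqrt{2v}.$$
So under the $i$-th law, with probability at least $4/5$, the estimate lies within $25R+64b\sqrt v$ of $\mathbb ET(\Lambda_{W_i})$. Since the two laws are within TV distance $1/2$, these two intervals intersect. Letting $R\downarrow R_n^*(8b)$ yields
$$|\phi(W_1)-\phi(W_2)|\le50R_n^*(8b)+128b\sqrt v\le128\,\bar R(s).$$
Together with (A.4), this proves (A.3).

**Iteration.** Iterate (A.3) from $v=1/m$. The remainder tends to zero because $B\le2b$. Finally, apply (A.2) and $b/\sqrt m\le\bar R(c_0\eta m/\log m)$. ∎

### A.2 Proofs of Corollaries 1–3

**Corollary 1.** The hypothesis gives $\bar R(s)\le3A\min(1,s^{-\alpha})$. If $\alpha<1/2$, choose $\eta$ with $(4+4\eta)^\alpha<2$ and sum a geometric series.

If $\alpha=1/2$, take $\eta=1/\log(em)$. Each term with $j\le\log_2m$ is at most
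$$CA(1+\eta)^{j/2}\sqrt{\frac{\log m}{\eta m}}\le CA\,\frac{\log m}{\sqrt m}.$$
The remaining terms sum to at most $CA/m$. ∎

In the next two proofs, constants may depend on the problem but not on $m$ or $n$.

**Corollary 2.** Use the notation of A.1 with $P=P_0$. We first show that $B(v)\le Cv^\alpha$.

Given $\mathbb EW\le v$, round each positive value of $W$ up to the nearest $2^kv$, $k\ge0$. By (P1), this does not decrease $\phi$. The value $2^kv$ has probability at most $2^{1-k}$, so the corresponding process has $N_k$ points with $\mathbb EN_k\le2\cdot4^{-k}/v$. The mean-zero property, subadditivity of $T$ and Jensen's inequality give
$$\phi(W)\le C\sum_k2^kv\,\mathbb EN_k^{1-\alpha}\le Cv^\alpha\sum_k2^{-k(1-2\alpha)}\le Cv^\alpha .$$

Fix $\eta$ with $\varrho=(4+4\eta)^\alpha/2<1$, and put $s_J=c_0\eta m/((4+4\eta)^J\log m)$. If $s_J\ge1$, then (A.2) and $J$ applications of (A.3) give
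$$cm^{-\alpha}\le C\varrho^Jm^{-\alpha}+256\,\bar R(s_J)+2b/\sqrt m .$$
Fix $J$ so that the first term on the right is at most half of the left side. For large $n$, choose $m=\Theta(n\log n)$ with $s_J\ge n$. Then $c(n\log n)^{-\alpha}\le R_n^*(8b)+Cn^{-1/2}$, and the last term is negligible. ∎

**Corollary 3.** The mean-zero property holds by Gorham and Mackey (2015, Proposition 1). Every $f=\mathcal A_{p_0}g$ satisfies
$$|f(x)|\le C(1+\|x\|_2),\qquad |f(x)-f(y)|\le C(1+\|x\|_2)\|x-y\|_2 .$$
The bijection $\Gamma(x)=(1+\|x\|_2)x$ satisfies
$$\langle\Gamma(x)-\Gamma(y),x-y\rangle\ge\big(1+\tfrac12\|x\|_2+\tfrac12\|y\|_2\big)\|x-y\|_2^2 .$$
Hence $f\circ\Gamma^{-1}$ is $C$-Lipschitz. Theorem C.5, applied to the law of $\Gamma(X)$, gives $R_m^{\rm pl}(8b)\le Cm^{-1/d}$.

For the lower bound, draw $m$ points from $P_0$ and let $r=c_1m^{-1/d}$. Call $X_i$ *isolated* if it lies in the unit ball and no other sample point is within distance $2r$. Since $p_0$ is positive and locally bounded, this has probability at least $c$ when $c_1$ is small.

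Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$. Define
$$g(x)=c_2r\sum_{i\text{ isolated}}(x-X_i)\,\chi\big((x-X_i)/r\big).$$
The summands have disjoint supports, so $g$ is admissible when $c_2$ is small. The function $\mathcal A_{p_0}g$ equals $c_2rd$ at isolated points and vanishes at all other sample points. Thus $\mathbb E_{P_0^m}T(\hat P_m)=\Theta(m^{-1/d})$, and Corollary 2 applies. ∎

### A.3 Proof of Theorem 2

**The Stein class.** Define the entire function $f_u(p)=\cos(u\sqrt p)-1+u^2p/2$, which is nonnegative for $p\ge0$. Let $\varphi(x)=\int_0^1f_u(x)u^{-3}du$ for $x\ge0$. Comparing power series gives
$$\varphi(0)=\varphi'(0)=0,\qquad \varphi''(z^2)=\frac{z-\sin z}{4z^3}.$$
Thus $\varphi$ is convex and $\varphi(x)\sim\frac14x\log x$ as $x\to\infty$.

The function $\varphi''$ is strictly decreasing because $3\sin z<z(2+\cos z)$ for $z>0$. The latter holds since $z-3\sin z/(2+\cos z)$ has derivative $(1-\cos z)^2/(2+\cos z)^2$. Hence
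$$\psi(x)=\varphi(x)/x^2=\int_0^1(1-y)\varphi''(xy)\,dy$$
is strictly decreasing, with $\psi(0)=1/48$ and $\psi'(0)<0$. Moreover, $\psi(x/\sqrt2)/\psi(x)\to\sqrt2$ as $x\to\infty$. By continuity,
$$\psi(x/\sqrt2)\ge\big(1+c\min(x,1)\big)\psi(x)\qquad(x\ge0). \tag{A.5}$$

For summable vectors $a=(a_x)_{x\in[0,1]}$, define the norms
$$\lambda_j(a)=\inf\Big\{\lambda>0:\sum_x\varphi(|a_x|/\lambda)\le2^j\Big\},\qquad \|a\|=\sup_{j\ge1}j^22^{j/2}\lambda_j(a).$$
Since $\varphi^{-1}(2^j)=\Theta(2^j/j)$, we have $\lambda_j(a)\le Cj2^{-j}\|a\|_1$. So the supremum is attained, and $\|a\|\le C\|a\|_1$.

Let $\mathcal F$ consist of the finitely supported functions in the dual unit ball. It is a bounded Stein class for $P_0$. The norm is monotone in each $|a_x|$, so finite-dimensional duality and truncation give $T(P)=\|p\|$, where $p_x=P(\{x\})$. This formula also gives the measurability in Assumption 1.

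Under $P_0$, the empirical measure has $n$ atoms of mass $1/n$. For $j=\lfloor\log_2n\rfloor$, this gives $\lambda_j\ge c/n$. Hence $T(\hat P_n)\ge cn^{-1/2}\log^2n$ almost surely.

**The estimator.** Since $T\le C$, we may assume that $n$ is large and project our estimator onto $[0,C]$. We may also use a Poisson sample of mean size $t=n/2$, which is available except with probability $e^{-cn}$. Let $N_x$ be its counts and put
$$\hat S(u)=\sum_x\sum_{k\ge2}\frac{(-u^2/t)^k}{(2k)!}N_x(N_x-1)\cdots(N_x-k+1).$$
Points observed once do not contribute, so $\hat S(u)$ is unbiased for $S(u)=\sum_xf_u(p_x)$. With the cutoff $\kappa=24/(n\log n)\le1/n$, define
$$H(\lambda)=\lambda\sum_x\varphi(p_x/\lambda)=\int_0^{\lambda^{-1/2}}\frac{S(u)}{u^3}\,du,\qquad 
\hat H(\lambda)=\int_0^{(\lambda\vee\kappa)^{-1/2}}\frac{\hat S(u)_+}{u^3}\,du .$$
In the notation of Lemma B.4, $\lambda_j=\lambda_j(p)=\operatorname{fix}(2^{-j}H)$. Let
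$$\tilde\lambda_j=\operatorname{fix}\big(2^{-j}H(\cdot\vee\kappa)\big),\qquad\hat\lambda_j=\operatorname{fix}(2^{-j}\hat H).$$
Our estimator is $\hat T=\sup_jj^22^{j/2}\hat\lambda_j$. We compare it with $\tilde T=\sup_jj^22^{j/2}\tilde\lambda_j$.

If $p=0$, all these quantities vanish, so assume $p\ne0$. Note that $\tilde\lambda_j\le\lambda_j$, with equality if $\lambda_j\ge\kappa$.

**Controlling the bias.** Let $K_j=2^{j/2}\lambda_j$, so that $K_j^2=\sum_xp_x^2\psi(p_x/\lambda_j)$. Since $\lambda_j$ and $\psi$ are decreasing, $K_j$ is nonincreasing. Equivalently, $\lambda_{j-1}\ge\sqrt2\lambda_j$.

Put $y_j=\min(1,K_j^2/\lambda_j)$. Atoms with $p_x\le y_j\lambda_j$ contribute at most $y_j\lambda_j/48\le K_j^2/48$ to $K_j^2$. Applying (A.5) to the other atoms gives
$$K_{j-1}^2\ge(1+cy_j)K_j^2\qquad(j\ge2). \tag{A.6}$$

Choose $j$ with $T(P)=j^2K_j$. If $\lambda_j\ge\kappa$, then $\tilde T=T(P)$. Otherwise, we claim that $K_j^2\le C\lambda_j/j$. For large $j$, maximality and (A.6) give $y_j\le C/j<1$, which implies the claim. For bounded $j$, it follows from $K_j^2=2^j\lambda_j^2$ and $\lambda_j<1$.

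Let $i$ be the number of indices $k$ with $\lambda_k\ge\kappa$, and let $l=j-i\ge1$. Then $i\le C\log n$, $\tilde T\ge i^2K_j$ and $\lambda_j\le\kappa2^{-(l-1)/2}$. Therefore
$$0\le T(P)-\tilde T\le2jlK_j\le Cl\,2^{-l/4}\sqrt{(i+l)\kappa}\le C/\sqrt n .$$

**Controlling the stochastic error.** Let $\zeta$ be a standard complex Gaussian variable, so that $\mathbb E\zeta^k\bar\zeta^l=k!\,\mathbf 1_{k=l}$. By Theorem C.3, an atom of mass $p$ contributes to $\operatorname{Var}\hat S(u)$ the amount
$$\sum_{k\ge1}\frac{(p/t)^k}{k!}f_u^{(k)}(p)^2=\mathbb E\big|f_u(p+\sqrt{p/t}\,\zeta)-f_u(p)\big|^2 .$$
We have $f_u'(z)=\frac{u^2}2(1-\frac{\sin y}y)$ with $y=u\sqrt z$, and $|1-\frac{\sin y}y|\le C\min(1,|y|^2)e^{|\operatorname{Im}y|}$. On the segment from $p$ to $p+\sqrt{p/t}\,\zeta$, the principal root satisfies
$$|\sqrt z-\sqrt p|\le|z-p|/\sqrt p\le|\zeta|/\sqrt t .$$
Use $2u|\zeta|/\sqrt t\le|\zeta|^2/2+2u^2/t$ and sum over the independent counts. With $p_{\max}=\max_xp_x$, this gives
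$$\sqrt{\operatorname{Var}\hat S(u)}\le Cn^{-1/2}u^2\min\big(1,u^2(p_{\max}+1/n)\big)e^{2u^2/n}.$$
If $\lambda\ge\lambda_j\vee\kappa$, then $p_{\max}/\lambda\le C2^j$. Since $|\hat S_+-S|\le|\hat S-S|$, integration yields
$$\mathbb E|\hat H(\lambda)-H(\lambda)|\le Cj\,n^{-1/2}e^{3/(n\lambda)} .$$

Now apply Lemma B.4. If $2^j\ge\sqrt n$, take $\delta=0$ and use $e^{3/(n\kappa)}=n^{1/8}\le2^{j/4}$. If $2^j<\sqrt n$, take $\delta=1/n\le2^{-j}n^{-1/2}$. In both cases,
$$\mathbb E|\hat\lambda_j-\tilde\lambda_j|\le Cj\,2^{-3j/4}n^{-1/2}.$$
Hence $\mathbb E|\hat T-\tilde T|\le Cn^{-1/2}\sum_jj^32^{-j/4}\le Cn^{-1/2}$. ∎

### A.4 Proof of Theorem 3

Only the lower bound needs proof. Write $\|\cdot\|=\|\cdot\|_{\mathcal F}$ and $Z=\{\delta_x-\delta_y:x,y\in\mathcal X\}$. Define
$$\Delta=\sup_{z\in Z}\|z\|,\qquad r(k)=\sup_{z_1,\dots,z_k\in Z}\mathbb E\Big\|\sum_{i\le k}\varepsilon_iz_i\Big\| .$$

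**Preliminary bounds.** Symmetrization gives $\mathfrak R_n^{\rm pl}\le r(n)/n$. For $P_0=(\delta_x+\delta_y)/2$ and $P=P_0+(\delta_x-\delta_y)/(8\sqrt n)$, we have $\operatorname{KL}(P^n\|P_0^n)\le1/16$. The two-point method therefore gives $\mathfrak R_n^*\ge c\Delta/\sqrt n$. It thus suffices to prove that
$$r(n)\le Cn(\log n)^{3/2}\,\mathfrak R_n^*+C\Delta\sqrt n. \tag{A.7}$$

**Random signed measures.** Fix $z_1,\dots,z_n\in Z$ with $\mathbb E\|\sum_i\varepsilon_iz_i\|\ge r(n)/2$. For a finitely supported measure $\nu\ge0$ on $[1,\infty)$, let $(u_l,I_l)_l$ be a Poisson process on $[1,\infty)\times[n]$ whose intensity is $\nu$ times counting measure. Put
$$Y_\nu=\sum_l\varepsilon_l\sqrt{u_l}\,z_{I_l},\qquad\Phi(\nu)=\mathbb E\|Y_\nu\| .$$
We use four properties:

- (a) $\Phi(\nu)\le\Phi(\nu+\nu')\le\Phi(\nu)+\Phi(\nu')$;
- (b) $\Phi(\delta_1)\ge r(n)/(2e)$;
- (c) if $\nu$ is supported in $[n,\infty)$, then $\Phi(\nu)\le\Delta\sqrt n\int u\,d\nu$;
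- (d) if $\int u\,d\nu\le\beta\le1$, then $\Phi(\nu)\le3\sqrt{2\beta}\,r(n)$.

Superposition, Jensen's inequality and the triangle inequality give (a). In (b), the coefficients of the $z_i$ are i.i.d. and symmetric, with mean absolute value at least $1/e$; apply Jensen's inequality conditionally on their signs. Property (c) follows from $\Phi(\nu)\le\Delta n\int\sqrt u\,d\nu$.

For (d), we use the replication argument from the theory of type-2 constants (see Tomczak-Jaegermann, 1989). Condition on the Poisson process and repeat $z_{I_l}$ exactly $k_l=\lceil u_l/\beta\rceil\le2u_l/\beta$ times, with independent signs. Jensen's inequality and Theorem C.4 give
$$(2\beta)^{-1/2}\,\mathbb E_\varepsilon\|Y_\nu\|\le r\Big(\sum_lk_l\Big)\le\Big(1+\frac1n\sum_lk_l\Big)r(n).$$
Since $\mathbb E\sum_lk_l\le2n$, property (d) follows.

**The adversarial path.** Put $L=\lceil4\log n\rceil$, $J=\lceil\log_2n\rceil$ and $N=13000J$. With the measures of Lemma B.1, let $Q_j=Q_{1,2^j}$, so that $Q_0=\delta_1$.

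For $j\in[J]$, the signed measure $\sigma_j=Q_{j-1}-Q_j$ is supported in $[2^{j-1},2^{j+2}L^2]$. It satisfies $\int u\,d|\sigma_j|\le6$ and $\int u^k\,d\sigma_j=0$ for $k\in[L]$. For $i=0,\dots,N$, define
$$\nu_i=\frac1N\sum_{j=1}^J|\sigma_j|+\Big(1-\frac iN\Big)(\delta_1+Q_J^-)+\frac iN\,Q_J^+ .$$
Then $\int u\,d\nu_i\le5$. Properties (a)–(d), with $\beta=6J/N$, give
$$\Phi(\nu_0)\ge\frac{r(n)}{2e},\qquad\Phi(\nu_N)\le\frac{r(n)}{4e}+3\Delta\sqrt n. \tag{A.8}$$
Moreover, $\nu_i-\nu_{i+1}=N^{-1}(\delta_1-Q_J)=N^{-1}\sum_j\sigma_j$. Hence there is a measure $\gamma_i\ge0$ with
$$\nu_i=\gamma_i+\frac1N\sum_j\sigma_j^+,\qquad\nu_{i+1}=\gamma_i+\frac1N\sum_j\sigma_j^- .$$

**Controlling one round.** Both $\sigma_j^\pm$ have mass at most $12\cdot2^{-j}$. Add mass at $0$ to reach this total, and normalize to obtain probability laws $\pi_j^\pm$.

We can now generate $Y_{\nu_i}$ and $Y_{\nu_{i+1}}$ in the same way. First draw $Y_{\gamma_i}$. Next, for each $j$, draw a Poisson number of *slots* with mean $12n2^{-j}/N$, each carrying a uniform index $I\in[n]$. Finally, each slot adds a term $\xi z_I$, where $\xi=\varepsilon\sqrt u$ and $u\sim\pi_j^+$ or $u\sim\pi_j^-$, respectively. The two laws of $\xi$ have the same first $L$ moments, and $|\xi|\le A_j=2^{j/2+1}L$.

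Condition on the first two steps and apply Lemma B.3 with $h=1/(n\sqrt L)$. The quantity $D$ in that lemma satisfies
$$\mathbb ED\le1+10hn+\sum_{j=1}^J\frac{12n2^{-j}}N\left(2hA_j+\frac{4e^3nh^2A_j^2}L\right)\le C\left(1+\frac{\sqrt L+J}N\right)\le C .$$
The number $M$ of slots is Poisson with mean at most $n$, so $\mathbb EM^2\le2n^2$. Also, $A_J\le3L\sqrt n$. Averaging the conditional bound gives
$$|\Phi(\nu_i)-\Phi(\nu_{i+1})|\le Cn\sqrt L\,\mathfrak R_n^*+C\Delta\,n^{5/2}Le^{-L}.$$
Summing over the $N=O(\log n)$ rounds and using (A.8) proves (A.7). ∎

### A.5 Proof of Theorem 4

**The IPM.** Define
$$\omega(v)=\sum_{j\ge1}j^22^{-j}e^{-v2^{-j}},\qquad\varphi(y)=\int_0^\infty\frac{1-\cos vy}{v^2}\,\omega(v)\,dv .$$
The function $\omega$ is decreasing, and $\omega(v)\le C\log^2(e+v)/(1+v)$. The $j$-th summand of $\varphi$ has second derivative $j^2/(1+4^jy^2)$. It is therefore convex and of order $j^2\min(y^2,2^{-j}|y|)$. With $g(y)=\log(e+1/y)$, it follows that $\varphi(y)\ge cy^2g(y)^3$ on any fixed bounded interval of positive $y$.

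Let $k=\lceil\sqrt n\rceil$, and equip $\mathbb R^k$ with the norm
$$\|\theta\|=\inf\Big\{\lambda>0:\sum_x\varphi(\theta_x/\lambda)\le1\Big\}\le C\|\theta\|_1 .$$
Let $\mathcal F$ be the dual unit ball, viewed as a class of functions on $[k]$.

For uniform $P$, each coordinate of $\hat P_n-P$ has mean absolute value at least $c/\sqrt{nk}$. The norm depends only on absolute values, so Jensen's inequality gives
$$\mathfrak R_n^{\rm pl}\ge\frac c{\sqrt{nk}\;\varphi^{-1}(1/k)}\ge\frac{c\log^{3/2}n}{\sqrt n}.$$

**The estimator.** Let $p$ and $q$ be the probability vectors of $P$ and $P_0$, and let $\theta=p-q$. As in A.3, we project the final estimator onto a bounded interval. We may use two independent Poisson samples of mean size $t=n/4$, with counts $N_x$ and $N_x'$.

Put $\beta_x=\min(1,2N_x'/t+1/k)$. By Chernoff's bound, except with probability $Ce^{-c\sqrt n}$, we have $p_x\le\beta_x$ for all $x$ and $\sum_x\beta_x\le5$. We condition on such counts $N'$.

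Let $\ell_x=\log(e/\beta_x)$ and $U_x=\sqrt{t\ell_x/(2\beta_x)}$. Define
$$S(u)=\sum_x(1-\cos u\theta_x),\qquad\hat S(u)=\sum_{x:\,u\le U_x}\Big(1-\operatorname{Re}\big[e^{-\mathrm iuq_x}(1+\mathrm iu/t)^{N_x}\big]\Big).$$
Each summand of $\hat S(u)$ is unbiased for the corresponding summand of $S(u)$. We have
$$H(\lambda)=\lambda\sum_x\varphi(\theta_x/\lambda)=\int_0^\infty S(u)u^{-2}\omega(u\lambda)\,du,\qquad\|\theta\|=\operatorname{fix}H .$$
Define $\hat H$ by the same integral with $\hat S_+$ in place of $S$. Our estimator is $\operatorname{fix}\hat H$.

By Lemma B.4, it suffices to show that
$$\int_0^\infty\mathbb E|\hat S(u)-S(u)|\,u^{-2}\omega(u\lambda)\,du\le\frac C{\sqrt n}\qquad\text{for }\lambda=\|\theta\|\vee n^{-1/2}. \tag{A.9}$$
Put $\tau_x=|\theta_x|/\lambda$. Then $\sum_x\varphi(\tau_x)\le1$, and in particular $\tau_x\le C$.

**Controlling the bias.** Let $h_x=1/(U_x\lambda)\le C$ and $y_x=\min(\tau_x,h_x)$. Since $1-\cos a\le\min(|a|,2)$, the frequencies omitted at $x$ contribute at most
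$$\lambda\int_{1/h_x}^\infty\min(v\tau_x,2)\frac{\omega(v)}{v^2}\,dv\le C\lambda h_x\,y_x\,g(h_x)^2\le C\sqrt{\frac{\beta_x}{n\ell_x}}\;y_x\,g(h_x)^2 .$$
If $h_x\ge\beta_x^2$, then $g(h_x)\le C\ell_x$ and $y_xg(h_x)^{3/2}\le C\sqrt{\varphi(\tau_x)}$. If $h_x<\beta_x^2$, then $y_xg(h_x)^2\le C\sqrt{h_x}\le C\beta_x$. The total contribution is therefore at most
$$\frac C{\sqrt n}\sum_x\Big(\sqrt{\beta_x\varphi(\tau_x)}+\beta_x\Big)\le\frac C{\sqrt n},$$
by the Cauchy–Schwarz inequality.

**Controlling the stochastic error.** Put $s_x=u^2p_x/t$. By Theorem C.3, the summand at $x$ has variance at most $s_x\sin^2(u\theta_x)+s_x^2e^{s_x}$.

If $u\le U_x$, then $e^{s_x}\le\sqrt{e/\beta_x}$ and $\beta_x^2\le\beta_x/\ell_x\le n/u^2$. Hence
$$p_x^2e^{s_x}\le Cp_x\sqrt{\beta_x}\le Cp_x\min\big(1,(\sqrt n/u)^{1/2}\big).$$
Summing over $x$ gives
$$\sqrt{\operatorname{Var}\hat S(u)}\le\frac{Cu}{\sqrt n}\min(1,u\lambda)+\frac{Cu^2}n\min\big(1,(\sqrt n/u)^{1/4}\big).$$
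The first term contributes to (A.9) at most $Cn^{-1/2}\int_0^\infty\min(1,1/v)\omega(v)\,dv$. Since $\omega(u\lambda)\le\omega(u/\sqrt n)$, the second contributes at most $Cn^{-1/2}\int_0^\infty\min(1,v^{-1/4})\omega(v)\,dv$. Both integrals are finite, which proves (A.9). ∎

## B AUXILIARY RESULTS

Lemmas B.1 and B.2 construct measures with matching moments. Lemma B.3 turns matching moments into a bound involving $\mathfrak R_n^*$. Lemma B.4 is used to analyze the two estimators.

**Lemma B.1 (stable extrapolation).** For an integer $L\ge1$ and $0<a\le s$, there is a finitely supported signed measure $Q_{a,s}$ on $[s,4sL^2]$ such that
$$\int u^k\,dQ_{a,s}=a^{k-1}\quad(k\in[L]),\qquad\int u\,d|Q_{a,s}|\le3 .$$
Moreover, $Q_{1,1}=\delta_1$ and $\int u\,d|Q_{a,s}-Q_{a',s}|\le4|a-a'|/s$.

*Proof.* Let $\ell_0,\dots,\ell_L$ be the Lagrange polynomials for the nodes $y_0=1$ and $y_i=4i^2$, $i\in[L]$. Put
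$$Q_{a,s}=\sum_{i=0}^L\frac{\ell_i(a/s)}{sy_i}\,\delta_{sy_i}.$$
Exactness of interpolation gives the moment identities and $Q_{1,1}=\delta_1$.

Wallis' product gives $|\ell_0(0)|\le\pi/2$. For $i\ge1$,
$$|\ell_i(0)|=\frac1{4i^2-1}\cdot\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le\frac2{4i^2-1}.$$
Thus $\sum_i|\ell_i(0)|\le1+\pi/2$. Finally, $\ell_i(x)=\ell_i(0)\prod_{k\ne i}(1-x/y_k)$. On $[0,1]$, this product takes values in $[0,1]$ and has Lipschitz constant at most $\sum_k1/y_k<3/2$. Both bounds follow. ∎

**Lemma B.2 (matching pair).** For every integer $L\ge1$ and $\eta\in(0,1]$, there are finitely valued random variables $U,U'\in[0,112L^2/\eta]$ with the same first $L$ moments, such that
$$U\ge1,\qquad\mathbb EU\le1+\eta,\qquad\Pr(U'=0)\ge3/4 .$$

*Proof.* Let $s=28/\eta$ and $\Sigma=\delta_1-\frac18\delta_8-(Q_{1,s}-Q_{8,s})$. By Lemma B.1, $\int u^kd\Sigma=0$ for $k\in[L]$, and $\int_{u\ge s}u\,d|\Sigma|\le\eta$.

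Hence $\Sigma^+$ has mass $\mu\ge1$ and first moment at most $1+\eta$. The measure $\Sigma^-$ has mass at most $1/8+\eta/s\le1/4$. Let $U\sim\Sigma^+/\mu$. Let $U'$ have law $\Sigma^-/\mu$, with the missing mass placed at $0$. ∎

**Lemma B.3 (one round).** Use the notation of A.4. Let $Y=\sum_lc_lz_l'$ be a fixed finite combination of elements of $Z$, and let $z_1,\dots,z_M\in Z$. Let $\xi^+$ and $\xi^-$ be vectors with independent, finitely valued coordinates. Suppose that $|\xi_i^\pm|\le A_i$ with $A_i>0$, and that $\xi_i^+$ and $\xi_i^-$ have the same first $L$ moments. For $h>0$, put
$$D=1+2h\sum_l|c_l|+\sum_i\big(2hA_i+4e^3nh^2A_i^2/L\big).$$
Then
$$\bigg|\mathbb E\Big\|Y+\sum_i\xi_i^+z_i\Big\|-\mathbb E\Big\|Y+\sum_i\xi_i^-z_i\Big\|\bigg|\le\frac{2D}h\,\mathfrak R_n^*+2\Delta Me^{-L}\sum_iA_i .$$

*Proof.* Write $z_i=\delta_{x_i}-\delta_{y_i}$ and $z_l'=\delta_{x_l'}-\delta_{y_l'}$. Let $q_i=(2hA_i+4e^3nh^2A_i^2/L)/D$. For an arbitrary point $x_*$, define the probability measures
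$$P_0=\frac{\delta_{x_*}}D+\frac hD\sum_l|c_l|(\delta_{x_l'}+\delta_{y_l'})+\sum_i\frac{q_i}2(\delta_{x_i}+\delta_{y_i}),\qquad P_\xi=P_0+\frac hD\Big(Y+\sum_i\xi_iz_i\Big).$$
A draw from $P_\xi$ selects slot $i$ with probability $q_i$. It then returns $x_i$ or $y_i$ according to a random sign with mean $\tau_i=2h\xi_i/(Dq_i)$. With the remaining probability, the draw does not depend on $\xi$. Put $\bar\tau_i=2hA_i/(Dq_i)\le1$, and note that $nq_i\bar\tau_i^2\le L/e^3$.

Condition on the slot labels of the $n$ draws, and let $N_i$ be the count of slot $i$. Under either prior, different slots are conditionally independent. The signs in slot $i$ have density
$$\sum_{I\subseteq[N_i]}\mathbb E\tau_i^{|I|}\prod_{k\in I}\varepsilon_k$$
with respect to uniform signs. By orthonormality, the squared TV distance between their two laws is at most $\sum_{k>L}\binom{N_i}k\bar\tau_i^{2k}$. The expectation of this bound is at most
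$$\sum_{k>L}\frac{(nq_i\bar\tau_i^2)^k}{k!}\le\sum_{k>L}e^{-2k}\le e^{-2L}.$$
The two mixture laws of the sample are therefore within TV distance $Me^{-L}$.

All values $\|P_\xi-P_0\|$ lie in an interval of length $2\Delta(h/D)\sum_iA_i$. Project an almost minimax estimator for the target $P_0$ onto this interval. Its means under the two mixtures differ by at most $Me^{-L}$ times this length. Each mean is within the estimator's worst-case risk of the corresponding value of $\mathbb E\|P_\xi-P_0\|$. Multiplying by $D/h$ proves the claim. ∎

**Lemma B.4 (stability of fixed points).** For a nonincreasing $H:(0,\infty)\to[0,\infty)$, let $\operatorname{fix}H=\inf\{\lambda>0:H(\lambda)\le\lambda\}$. Let $H,\hat H$ be two such functions, with $H$ continuous. If $\delta\ge0$ and $\lambda=\delta\vee\operatorname{fix}H>0$, then
$$|\operatorname{fix}\hat H-\operatorname{fix}H|\le\delta+|\hat H(\lambda)-H(\lambda)| .$$

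*Proof.* By monotonicity, $\operatorname{fix}\hat H$ lies between $\lambda$ and $\hat H(\lambda)$. If $\lambda=\operatorname{fix}H$, then $H(\lambda)=\lambda$ and the claim follows. Otherwise $H(\lambda)\le\lambda=\delta$, so both fixed points lie in $[0,\delta+|\hat H(\lambda)-H(\lambda)|]$. ∎

## C EXTERNAL STATEMENTS

This appendix states the published results used in the proofs.

**Theorem C.1 (Poincaré inequality; Last and Penrose, 2018, Theorem 18.7).** If $\Pi$ is a Poisson process with intensity $\mu$ and $\mathbb EG(\Pi)^2<\infty$, then
$$\operatorname{Var}G(\Pi)\le\mathbb E\int\big(G(\Pi+\delta_y)-G(\Pi)\big)^2\,d\mu(y).$$

**Theorem C.2 (Efron–Stein; Boucheron et al., 2013, Theorem 3.1).** Let $G$ be a square-integrable function of independent variables $X_1,\dots,X_m$. If each $G_i$ is a square-integrable function of the variables other than $X_i$, then $\operatorname{Var}G\le\sum_i\mathbb E(G-G_i)^2$.

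**Theorem C.3 (Poisson variance; the one-point case of Last and Penrose, 2018, Theorem 18.6).** Let $N$ be Poisson with mean $tp$, let $g$ grow at most exponentially, and put $f(p)=\mathbb Eg(N)$. Then
$$\operatorname{Var}g(N)=\sum_{k\ge1}\frac{(p/t)^k}{k!}f^{(k)}(p)^2 .$$

**Theorem C.4 (Szarek, 1976; Ledoux and Talagrand, 1991, Theorem 4.4).** For every $k$, one has $\mathbb E|\varepsilon_1+\dots+\varepsilon_k|\ge\sqrt{k/2}$. In a seminormed space, if $|a_i|\le|a_i'|$ for all $i$, then $\mathbb E\|\sum_i\varepsilon_ia_iz_i\|\le\mathbb E\|\sum_i\varepsilon_ia_i'z_i\|$.

**Theorem C.5 (Fournier and Guillin, 2015, Theorem 1).** For $d\ge3$, every probability measure $P$ on $\mathbb R^d$ with a finite second moment satisfies
$$\mathbb E\sup_{\operatorname{Lip}(f)\le1}|\hat P_mf-Pf|\le C_d\big(\mathbb E_P\|X\|_2^2\big)^{1/2}m^{-1/d}.$$

## References

Aiyer, S., Mansour, Y., Moran, S., and Shao, H. (2026). A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324.

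Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Chwialkowski, K., Strathmann, H., and Gretton, A. (2016). A kernel test of goodness of fit. *ICML*.

Cribeiro-Ramallo, J., Aich, A., Kalinke, F., Aich, A. B., and Szabó, Z. (2025). The minimax lower bound of kernel Stein discrepancy estimation. arXiv:2510.15058.

Cribeiro-Ramallo, J., Kalinke, F., and Szabó, Z. (2026). Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162.

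Gogolashvili, D. (2026). Minimax estimation of kernel Stein discrepancy: Trace versus Hilbert–Schmidt scales. arXiv:2607.03367.

Gong, W., Li, Y., and Hernández-Lobato, J. M. (2021). Sliced kernelized Stein discrepancy. *ICLR*.

Gorham, J. and Mackey, L. (2015). Measuring sample quality with Stein's method. *NeurIPS*.

Grathwohl, W., Wang, K.-C., Jacobsen, J.-H., Duvenaud, D., and Zemel, R. (2020). Learning the Stein discrepancy for training and evaluating energy-based models without sampling. *ICML*.

Hao, Y. and Orlitsky, A. (2020). Data amplification: Instance-optimal property estimation. *ICML*.

Jiao, J., Han, Y., and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61.

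Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Liang, T. (2019). Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730.

Liu, Q., Lee, J., and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.

Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28.

Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica*, 58.

Tolstikhin, I., Sriperumbudur, B., and Schölkopf, B. (2016). Minimax estimation of maximum mean discrepancy with radial kernels. *NeurIPS*.

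Tomczak-Jaegermann, N. (1989). *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. *FOCS*.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47.
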